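# Which Points Should the k-means Method Move?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of the k-means method reassigns every misclassified point, whereas the SinglePnt variant of Har-Peled and Sadri reassigns only one. We ask how fast the method can be if each step may reassign any subset of the misclassified points. For $n$ points with spread $10\le\Delta\le n^{O(1)}$, the worst-case answer is $n^2\Delta^2$ steps, up to a polylogarithmic factor. The lower bound holds for every way of choosing the subsets, even with unlimited lookahead, and uses $O(\log\log n)$ clusters. The upper bound holds for all $k$ and in every dimension. It is attained by moving a random half of the misclassified points, and also by a deterministic rule that leaves at most one of them behind.

## 1 Introduction

Let $X\subset\mathbb R^d$ be a set of $n$ points. Its *spread* is its largest interpoint distance divided by its smallest. A *clustering* $\mathcal S=(S_1,\dots,S_k)$ partitions $X$ into nonempty sets. The *center* of $S_i$ is its centroid $c(S_i)$, and the *cost* is
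$$\phi(\mathcal S)=\sum_i\sum_{x\in S_i}\|x-c(S_i)\|^2 .$$
A point is *misclassified* if another center is strictly closer to it than its own. A clustering with no such point is *stable*.

**Definition 1.1** *A* partial step *selects a set of misclassified points, moves each to the cluster of a closest center, and then recomputes the centers. Empty clusters are discarded. A* rule *is any way of selecting these sets. It runs until the clustering is stable.*

Lloyd's method [6], which we call k-MeansMtd as in [4], selects all the misclassified points. Har-Peled and Sadri [4] introduced SinglePnt, which selects one, and proved that it stops after $O(kn^2\Delta^2)$ steps on inputs of spread $\Delta$; see also the survey [3]. They conjectured the same bound for k-MeansMtd, and they expected their upper bounds to be loose.

Arthur and Vassilvitskii [2] refuted the conjecture with inputs of polynomial spread on which k-MeansMtd takes $2^{\Omega(\sqrt n)}$ steps. Vattani [15] then obtained $2^{\Omega(n)}$ steps in the plane. The expected number of steps becomes polynomial if the input is randomly perturbed [1].

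So the choice of points matters a great deal, and moving more of them can be much slower. It is natural to ask for the best choice. A good rule might combine the safety of SinglePnt with the progress of moving many points at once, and need far fewer steps than either. To our knowledge, this question has not been studied.

**Our contribution.** We determine the worst-case performance of the best rule, up to a polylogarithmic factor, when the spread is polynomial.

In Section 2 we construct a clustering from which *every* sequence of partial steps needs $n^2\Delta^2/\log^{O(1)}n$ steps to become stable. This is our main result. In particular, the analysis of SinglePnt in [4] is nearly tight in $n$ and $\Delta$ simultaneously, however the point is chosen.

In Section 3 we prove an $O(n^2\Delta^2)$ bound, independent of $k$ and $d$, for three rules. The first is SinglePnt. The second moves each misclassified point with a fixed probability. The third, AllButOne, performs the step of k-MeansMtd but withholds one specified point if this lowers the cost. Thus the conjecture of [4] becomes true once the method may leave a single point behind in each step. Section 4 discusses open problems and related work.

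## 2 Lower Bound Construction for Every Rule

The construction has clusters $S_0,\dots,S_L$, each held in place by many *anchor* points. The other points form $L$ *levels*, and those of level $j$ travel between $S_{j-1}$ and $S_j$. A level consists of *blocks*, which cross one after another. Each odd block sends the whole level below across, and the next even block waits until that level has finished.

A block that drives a whole level may have to contain many points, and a rule could try to save time by moving only some of them. We prevent this by tuning the point set so that a block becomes misclassified only when the last point of the preceding block has arrived.

### 2.1 The scales

Fix a constant $A\ge1$. Let $n$ be sufficiently large in terms of $A$, and let $10\le\Delta\le n^A$. Put $W=\lfloor n/\log n\rfloor$, and let $R$ be the largest power of two that is at most $\Delta/5$. Starting from $\nu_1=2$, define
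$$r_j=\min(\nu_j,R),\qquad g_j=\nu_j/r_j,\qquad \lambda_j=(W/g_j)^{1/100},\qquad \nu_{j+1}=\rho_j\nu_j,$$
where $\rho_j$ is the largest power of two that is at most $\lambda_j$. We continue as long as $\lambda_j\ge\log n$, and $L$ is the last index with this property. The $g_j$ are integers, and for $j\le L$,
$$2\le r_j\le r_{j+1}\le\lambda_jr_j,\qquad g_j\le g_{j+1}\le\lambda_jg_j,\qquad \lambda_j^{0.99}\le\lambda_{j+1}\le\lambda_j. \tag{2.1}$$

While $\nu_j<R$ we have $\rho_j\ge W^{1/100}/2$, so there are $O(A)$ such indices. Afterwards $\lambda_{j+1}=\lambda_j\rho_j^{-1/100}\le\lambda_j^{0.995}$. Hence $L=O(\log\log n)$.

Let $t_j$ be the largest odd integer that is at most $\rho_j^2/2000$, and put
$$m_j=2t_j,\qquad D_j=r_j/\lambda_j^2,\qquad \alpha_j=\lambda_j^{-3}.$$

### 2.2 The point set

Take mutually orthogonal unit vectors
$$e_j,\qquad y_{j,0},\dots,y_{j,m_j},\qquad z_{j,1},\dots,z_{j,m_j}\qquad(1\le j\le L).$$
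Let $V_j$ be the span of the $y_{j,i}$ and the $z_{j,i}$, and let $V=\bigoplus_jV_j$.

For each $j$ and each $1\le i\le m_j$ there is a parameter $\sigma_{j,i}$, to be fixed in Section 2.5. It satisfies $|\sigma_{j,i}-\sigma^0_{j,i}|\le1$, where $\sigma^0_{j,i}$ is $8$ for $i=1$, is $5$ for $i=m_j$, and is $6$ otherwise. All our estimates hold uniformly over this box of parameters. Define
$$b_{j,i}=y_{j,i-1}+y_{j,i}+z_{j,i},\qquad w_j=\sum_i\sigma_{j,i}z_{j,i},\qquad y_j=y_{j,m_j}.$$
Let $\chi_1,\chi_2,\dots$ be the sequence $+1,+1,-1,-1,+1,+1,\dots$. Put $v_{1,i}=b_{1,i}$, and for $j\ge2$ put
$$v_{j,i}=\begin{cases}b_{j,i}-\chi_iw_{j-1}/\rho_{j-1}&i\text{ odd},\\ b_{j,i}-\chi_iy_{j-1}/\rho_{j-1}&i\text{ even}.\end{cases}$$
Since $\|w_j\|^2\le81m_j\le\rho_j^2/10$, we have $\|v_{j,i}\|\le2$.

Let $o_0=0$ and $o_j=o_{j-1}+2D_je_j$. Every point of $X$ has the form $x=\bar x+f_x$. Here $f_x$ is a new unit vector, private to $x$ and orthogonal to everything else. The *sites* $\bar x$ are as follows.

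- For $0\le j<L$, the cluster $S_j$ has $W$ anchors with site $o_j$. The cluster $S_L$ has $W$ anchors with site $o_L+\nu_L(w_L-y_L)/W$.
- For $1\le j\le L$ and $1\le i\le m_j$, the block $(j,i)$ has two *halves*, indexed by $\kappa=\pm1$. Each half consists of $g_j$ points with site $o_{j-1}+D_je_j+\kappa r_jv_{j,i}$.

The only *allowed* cluster of an anchor is its own. The allowed clusters of a point of level $j$ are $S_{j-1}$ and $S_j$. The site of such a point is equidistant from $o_{j-1}$ and $o_j$.

### 2.3 The intended execution

An assignment of signs $s_{j,i}=\pm1$ describes a clustering: the half $\kappa=s_{j,i}$ of block $(j,i)$ lies in $S_j$, and the other half lies in $S_{j-1}$. To *flip* a block is to negate its sign. We start with all signs equal to $-1$ and run $\mathrm{Pass}(L)$, where

> $\mathrm{Pass}(j)$: for $i=1,\dots,m_j$, flip block $(j,i)$ and then, if $i$ is odd and $j>1$, run $\mathrm{Pass}(j-1)$.

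The sign assignments that occur are called *states*. A block is *ready* in a state if it is the next one to be flipped.

For $j<L$, define the *request* and the *acknowledgment* of level $j$ by
$$q_j=\sum_{i\text{ odd}}\chi_is_{j+1,i},\qquad a_j=\sum_{i\text{ even}}\chi_is_{j+1,i}.$$
Put $q_L=1$ and $a_L=-1$.

The signs of a level change at most once along the level, and $t_{j+1}$ is odd. Therefore $q_j,a_j\in\{\pm1\}$ in every state. For $j<L$, both start at $-1$. Flipping an odd block of level $j+1$ negates $q_j$, and flipping an even block negates $a_j$. Consequently, in every state and for every $j$, there is an $\ell$ such that
$$s_{j,i}=\begin{cases}q_j&i\le\ell,\\-q_j&i>\ell,\end{cases}\qquad\text{and}\qquad a_j=-q_j\ \text{ if }\ell<m_j. \tag{2.2}$$

Suppose that block $\Gamma$, with $2g$ points, is ready in some state. A *transit clustering* of this flip is obtained from the state by moving any subset of $\Gamma$, each point to its other allowed cluster. The subset may be empty or all of $\Gamma$. If it has $u$ points, we give $\Gamma$ the fractional sign $(1-u/g)s$, where $s$ is its sign before the flip. The sums $q_j$ and $a_j$ are then evaluated with this sign.

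### 2.4 A linear model

Put $B_j=\sum_is_{j,i}b_{j,i}$ and
$$Z_j=\nu_j\sum_is_{j,i}v_{j,i}=\nu_jB_j-\nu_{j-1}(q_{j-1}w_{j-1}+a_{j-1}y_{j-1}),$$
where the last term is absent for $j=1$. Also put $Z_0=0$ and $Z_{L+1}=-\nu_L(w_L-y_L)$. In any transit clustering, the vector
$$U_j=\sum_{x\in S_j}(\bar x-o_j)$$
has $V$-component $Z_j-Z_{j+1}$. As we shall see, the behavior of block $(j,i)$ is governed by
$$F_{j,i}=\frac{\langle v_{j,i},U_j-U_{j-1}\rangle}{\nu_j}=\frac{\langle v_{j,i},\,2Z_j-Z_{j-1}-Z_{j+1}\rangle}{\nu_j}.$$
Write $s_{j,0}=s_{j,m_j+1}=0$. Separating the components in $V_j$ and $V_{j-1}$ gives
$$F_{j,i}=2(s_{j,i-1}+3s_{j,i}+s_{j,i+1})+\sigma_{j,i}q_j+[i=m_j]\,a_j+\tau_{j,i}. \tag{2.3}$$
Here $\tau_{1,i}=0$, and for $j\ge2$,
$$\tau_{j,i}=\frac{\chi_i}{\rho_{j-1}^2}\cdot\begin{cases}2q_{j-1}\|w_{j-1}\|^2+\sum_l\sigma_{j-1,l}s_{j-1,l}&i\text{ odd},\\ 2a_{j-1}+s_{j-1,m_{j-1}}&i\text{ even}.\end{cases}$$
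Thus $|\tau_{j,i}|\le171\,m_{j-1}/\rho_{j-1}^2<1/4$.

The *model pull* of block $(j,i)$ in a state is $P_{j,i}=-s_{j,i}F_{j,i}$. During a transit we use the same formula, but keep the factor $s_{j,i}$ at its value before the flip. So each model pull is an affine function of the number of points moved.

**Lemma 2.1** *The model pull of block $(j,i)$ has the same value $P^*_{j,i}$ in all states in which the block is ready, and*
$$|P^*_{j,i}-(\sigma_{j,i}-\sigma^0_{j,i})|\le1/4 .$$
*In every other state, $P_{j,i}\le P^*_{j,i}-\alpha_j$. In a state that directly follows a flip of the block, $P_{j,i}\le-6$.*

*Proof.* Negating $q_j$, $a_j$ and the signs of levels $j$ and $j-1$ leaves $P_{j,i}$ unchanged. So assume $q_j=1$, and let $\ell$ be as in (2.2).

If the block is ready, then $\ell=i-1$ and $a_j=-1$. All signs of level $j-1$ then equal $q_{j-1}$, which is determined by level $j$. This fixes every term of (2.3), and gives $P^*_{j,i}=\sigma_{j,i}-\sigma^0_{j,i}+\tau_{j,i}$. In particular, $|P^*_{j,i}|\le5/4$.

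If $i\le\ell$, which includes the state directly after a flip, then $F_{j,i}\ge4+4-1-1/4>6$.

If $i\ge\ell+2$, then $s_{j,i-1}$ is $-1$ rather than $+1$. Hence $P_{j,i}\le P^*_{j,i}-4+1/2$.

Finally, suppose that $i=\ell+1$ but the block is not ready. Then $j\ge2$, $i$ is even, and $\mathrm{Pass}(j-1)$ is unfinished, with $q_{j-1}=\chi_i$. The only difference from the ready case in (2.3) is that $s_{j-1,m_{j-1}}$ is $-\chi_i$ rather than $\chi_i$. So $P_{j,i}=P^*_{j,i}-2/\rho_{j-1}^2$, and $2/\rho_{j-1}^2\ge\alpha_j$ by (2.1). ∎

We now compare the model with the true distances. For every point $x$ and cluster $S_l$,
$$\|x-c(S_l)\|^2=\Big\|\bar x-o_l-\frac{U_l}{|S_l|}\Big\|^2+1\mp\frac1{|S_l|}, \tag{2.4}$$
with the minus sign exactly when $x\in S_l$.

Put $\beta_j=5\lambda_j^3g_j$ and $Q_j=3\lambda_jr_j$, and let $l\in\{j-1,j\}$. By (2.1) and $m_j\le\lambda_j^2$, every point allowed in $S_l$ has its site within distance $Q_j$ of $o_l$, and every transit clustering satisfies
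$$0\le|S_l|-W\le\beta_j\le W,\qquad \|U_l\|\le\beta_jQ_j. \tag{2.5}$$

**Lemma 2.2** *In a transit clustering, every point is strictly closer to the center of each of its allowed clusters than to any other center.*

*Proof.* Suppose $S_l$ is not allowed for $x$. Let $l'$ be the allowed index nearest to $l$, and put $J=\max(l,l')$. The vector $o_l-o_{l'}$ is orthogonal to $\bar x-o_{l'}$ and has length at least $2D_J$. So for each allowed index $l''$,
$$\|\bar x-o_l\|^2\ge\|\bar x-o_{l''}\|^2+4r_J^2\lambda_J^{-4}.$$
Both indices are at most $J+1$, and both distances are $O(\lambda_Jr_J)$. By (2.5) and (2.1), the corresponding vectors $U/|S|$ have length $O(r_J\lambda_J^{-94})$. Also, $1/W\le\lambda_J^{-100}$. Passing to the true distances (2.4) therefore changes the gap by $O(r_J^2\lambda_J^{-93})$, and it stays positive. ∎

Let $x$ be a point of level $j$ in cluster $S$, and let $S'$ be its other allowed cluster. The *pull* of $x$ is
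$$\pi(x)=\frac{W}{2g_jr_j^2}\Big(\|x-c(S)\|^2-\|x-c(S')\|^2\Big).$$
By Lemma 2.2, $x$ is misclassified if and only if $\pi(x)>0$, and anchors are never misclassified. Put $h_j=1/(g_jr_j^2)\le1/4$.

**Lemma 2.3** *Consider a transit clustering of a block $\Gamma$ with $2g$ points. Let $x$ be a point of any block $(j,i)$ that has not been moved in this transit. Then*
$$\pi(x)=P_{j,i}-h_j+\eta(x),\qquad |\eta(x)|\le\alpha_j/4 .$$
*Moving one more point of $\Gamma$, other than $x$, changes $\eta(x)$ by at most $\alpha_j/(4g)$.*

*Proof.* For $l\in\{j-1,j\}$, write (2.4) as
$$\|\bar x-o_l\|^2-\frac{2\langle\bar x-o_l,U_l\rangle}{W}+1\mp\frac1W+E_l,$$
where
$$E_l=\big(2\langle\bar x-o_l,U_l\rangle\pm1\big)\Big(\frac1W-\frac1{|S_l|}\Big)+\frac{\|U_l\|^2}{|S_l|^2}.$$
Let $N^-$ and $N^+$ count the points of level $j$ in $S_{j-1}$ and $S_j$. The terms other than $E_l$ contribute
$$P_{j,i}-h_j\pm\lambda_j^{-4}\,\frac{N^+-N^-}{g_j}$$
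to $\pi(x)$. The three summands come from $V$, from the terms $\mp1/W$, and from the direction $e_j$.

The difference $N^+-N^-$ vanishes unless $\Gamma$ is on level $j$. In that case it has absolute value at most $2g_j$ and changes by $2$ per move. So the last summand is $O(\lambda_j^{-4})$, and it changes by $O(\lambda_j^{-4}/g)$ per move.

By (2.5), $E_l=O(\beta_j^2Q_j^2/W^2)$, which contributes $O(\lambda_j^8g_j/W)=O(\lambda_j^{-92})$ to the pull. A move involving $S_l$ changes $|S_l|$ by one and $U_l$ by at most $Q_j$. It therefore changes $E_l$ by $O(\beta_jQ_j^2/W^2)$, and the pull by $O(\lambda_j^{-92}/\beta_j)$. For such a move, $\Gamma$ is on level $j-1$, $j$ or $j+1$, so $g\le\beta_j$.

Both claims follow, since $\alpha_j=\lambda_j^{-3}$ and $\lambda_j\ge\log n$. ∎

### 2.5 Tuning the thresholds

The error $\eta(x)$ can far exceed the effect of moving one point. Hence the linear model alone cannot make a block wait for the last point of its predecessor. However, the error is exactly the same each time the block is ready, and this lets us cancel it.

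**Lemma 2.4** *The largest pull of a point of block $(j,i)$ has the same value $G_{j,i}(\sigma)$ in all states in which the block is ready.*

*Proof.* For $j=L$ there is only one such state, so let $j<L$. The cluster sizes, and the components of each $U_l$ along $e_1,\dots,e_L$, are the same in all states.

When $(j,i)$ is ready, the sign vectors of levels $j$ and $j-1$ are $q_j$ times vectors that depend only on $(j,i)$. The same is therefore true of $Z_j$ and $Z_{j-1}$. Moreover,
$$Z_{j+1}=\nu_{j+1}B_{j+1}-q_j\nu_j(w_j-y_j).$$

The vector $B_{j+1}$ does vary between ready states. It lies in $V_{j+1}$, so it is orthogonal to the other terms of $U_j$, and to $\bar x-o_j$ for $x$ in the block. It thus enters (2.4) only through its length. The block of level $j+1$ flipped most recently is odd, so the signs of that level change exactly once along the level. Hence
$$\|B_{j+1}\|^2=3m_{j+1}+2(m_{j+1}-3),$$
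which is a constant.

It follows that the distances from a point of the half $\kappa$ to its two allowed centers depend only on $\kappa q_j$. So does the cluster containing that half. The two halves therefore have the same two pulls in every ready state, possibly exchanged. ∎

**Lemma 2.5** *Let $\zeta=W^{-2}$. The parameters can be chosen so that $G_{j,i}(\sigma)=\zeta$ for every block.*

*Proof.* Each $G_{j,i}$ is continuous in $\sigma$. By Lemmas 2.1 and 2.3,
$$|G_{j,i}(\sigma)-(\sigma_{j,i}-\sigma^0_{j,i})|\le\tfrac14+h_j+\tfrac14\alpha_j\le\tfrac34 .$$
So the map with coordinates $\sigma_{j,i}-G_{j,i}(\sigma)+\zeta$ sends the box of parameters into itself. By Brouwer's theorem it has a fixed point. ∎

We fix these parameters from now on.

**Lemma 2.6** *Consider a transit clustering of a block $\Gamma$ in which not all of $\Gamma$ has moved. Then some point of $\Gamma$ is misclassified, and no point outside $\Gamma$ is.*

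*Proof.* Let $|\Gamma|=2g$. Let $x$ be a point of a block $(j,i)$ that has not been moved in this transit. There are three cases.

*The block is neither $\Gamma$ nor the block flipped after $\Gamma$.* By Lemma 2.1, $P_{j,i}\le P^*_{j,i}-\alpha_j$ at both ends of the transit, and hence throughout it. Lemmas 2.3 and 2.5 give $P^*_{j,i}-h_j\le\zeta+\alpha_j/4$. Therefore $\pi(x)\le\zeta-\alpha_j/2<0$.

*The block is the one flipped after $\Gamma$.* Its model pull rises by at least $\alpha_j$ during the transit, so by at least $\alpha_j/(2g)$ per move. By Lemma 2.3, each move raises $\pi(x)$ by at least
$$\alpha_j/(4g)\ge W^{-1.03}/4>\zeta .$$
When all of $\Gamma$ has moved, $\pi(x)\le\zeta$. At least one move remains, so now $\pi(x)<0$.

*The block is $\Gamma$.* By Lemma 2.1, its model pull rises from at most $5/4$ to at least $6$ during the transit. So each move of another point of $\Gamma$ raises $\pi(x)$ by at least $1/g$. Before any move, the points of one half have pull $\zeta$, and those of the other have pull at least $\zeta-\alpha_j/2>-1/2$. If a point of the first half has not moved, its pull is positive. Otherwise at least $g$ points have moved, and every unmoved point of $\Gamma$ has positive pull. ∎

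### 2.6 The spread and the number of steps

By Lemmas 2.2 and 2.6, an unfinished transit clustering is not stable, and every partial step from it leads to a transit clustering of the same flip. Thus a sequence of partial steps that ends in a stable clustering must visit all the states in order. It spends at least one step on each flip.

The number of flips is at least
$$\prod_{j=1}^Lt_j\ge\prod_{j=1}^L\frac{\rho_j^2}{4000}=\frac{\nu_{L+1}^2}{4\cdot4000^L}.$$
Since $\lambda_{L+1}<\log n$, we have $g_{L+1}>W/\log^{100}n>1$. Hence $r_{L+1}=R\ge\Delta/10$ and $\nu_{L+1}\ge WR/\log^{100}n$. Also, $4000^L=\log^{O(1)}n$.

Level $j$ has $2m_jg_j\le W$ points, so $|X|\le(2L+1)W\le n$. The private vectors keep all distances at least $\sqrt2$. The diameter is at most $4R+2\sum_jD_j+\sqrt2\le6R$. So the spread is at most $5R\le\Delta$. We have proved the following.

**Theorem 2.1** *For every $A\ge1$ there is a constant $C$ such that the following holds for all large $n$ and all $10\le\Delta\le n^A$. There is a set of at most $n$ points with spread at most $\Delta$, and a clustering of it into $O(\log\log n)$ clusters, from which every sequence of partial steps needs at least $n^2\Delta^2/\log^Cn$ steps to reach a stable clustering.*

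**Remark 1.** The proof shows that a misclassified point has only one closer center. So the theorem also holds if points may move to any closer center, as the definition of SinglePnt in [4] permits.

**Remark 2.** Fix $0<\gamma<1/100$, and end the construction at the last level with $\lambda_j\ge n^\gamma$. Then $L=O(1)$, and the same proof gives $\Omega(n^{2-201\gamma}\Delta^2)$ steps with a constant number of clusters.

## 3 Rules That Match the Lower Bound

In this section $X$, $k$, $d$ and the spread $\Delta$ are arbitrary. We scale $X$ so that its smallest distance is $1$. The cost of a cluster $S$ is $\frac1{2|S|}\sum_{x,y\in S}\|x-y\|^2$, so every clustering costs at most $n\Delta^2/2$. As in [4], we charge the work to decreases in cost.

**Lemma 3.1** *Let a partial step turn $\mathcal S$, with centers $c_i$, into $\mathcal S'$. Put*
$$Y_i=\sum_{x\in S'_i\setminus S_i}(x-c_i)-\sum_{x\in S_i\setminus S'_i}(x-c_i).$$
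*Then $\phi(\mathcal S)-\phi(\mathcal S')\ge\frac1n\sum_i\|Y_i\|^2$.*

*Proof.* Reassigning the points with the centers held fixed does not raise the cost. Since $c_i$ is the centroid of $S_i$, we have $Y_i=\sum_{x\in S_i'}(x-c_i)$, which is zero if $S'_i$ is empty. Otherwise, by the standard centroid identity [5], recomputing the $i$th center saves $|S_i'|\,\|c(S_i')-c_i\|^2=\|Y_i\|^2/|S_i'|$. ∎

Call a misclassified point *near* if its distance to its own center is less than $1/4$, and *far* otherwise. Moving a near point may save almost nothing. The next lemma refines the treatment of weak steps in [4]. It counts individual moves, which avoids a factor of $k$.

**Lemma 3.2** *If a partial step moves $u$ near points and $f$ far points, then the number of near points increases by at most $2f-u$. Consequently, a sequence of partial steps with $F$ far moves has at most $k+3F$ moves in all.*

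*Proof.* Call a center *disturbed* if its cluster gains or loses a far point. There are at most $2f$ disturbed centers.

Both centers involved in the move of a near point $x$ are within $1/4$ of $x$. So an undisturbed center takes part in at most one move. If it gains $x$, it moves toward $x$. If it loses $x$, its cluster $S$ had at least two points, and its distance to $x$ grows by the factor $|S|/(|S|-1)\le2$. In either case it ends at distance less than $1/2$ from $x$, and hence more than $1/2$ from every other point.

Let $y$ be near after the step, and suppose that no disturbed center is then within $1/4$ of $y$. This condition excludes at most $2f$ points. The center of $y$, and some strictly closer center $c$, are both within $1/4$ of $y$, so both are undisturbed.

Suppose that $y$ was moved. Then it was near, its new center was a closest one and has approached $y$, and $c$ has stayed in place or receded from $y$. So $c$ is not closer, a contradiction. Thus $y$ was not moved. By the second paragraph, neither of the two centers moved either. So $y$ is one of the unmoved points that were already near, which proves the first claim.

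Initially there is at most one near point per center. Summing over the steps bounds the number of near moves by $k+2F$. ∎

### 3.1 The SinglePnt algorithm

Recall that, by Definition 1.1, the selected point goes to a closest center.

**Theorem 3.1** *SinglePnt makes at most $k+24n^2\Delta^2$ steps.*

*Proof.* By Lemma 3.1, a far move saves at least $1/(16n)$. So there are at most $8n^2\Delta^2$ far moves, and Lemma 3.2 applies. ∎

**Remark 3.** The Lazy-k-Means algorithm of [4] moves only the points whose own center is more than $1+\varepsilon$ times as distant as the closest one, and stops when there are none. For $0<\varepsilon\le1$, each of its far moves saves at least $(1-(1+\varepsilon)^{-2})/16\ge3\varepsilon/64$ before the centers are recomputed. By Lemma 3.2 it makes at most $k+32n\Delta^2/\varepsilon$ moves. The bound in [4] is $O(n\Delta^2/\varepsilon^3)$ steps.

### 3.2 The RandomPnts algorithm

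**Definition 3.1** *For $0<p<1$, a step of* RandomPnts$(p)$ *selects each misclassified point independently with probability $p$.*

A step of k-MeansMtd can save very little because the terms of each $Y_i$ can cancel. Random selection destroys this cancellation.

**Theorem 3.2** *In expectation, RandomPnts$(p)$ makes at most $25n^2\Delta^2/(1-p)$ moves and at most $25n^2\Delta^2/(p(1-p))$ steps.*

*Proof.* Condition on the current clustering, and suppose it has $f$ far points. Each $Y_i$ is a sum of fixed vectors multiplied by independent Bernoulli variables. Its second moment is at least its variance, so
$$\mathbb E\|Y_i\|^2\ge p(1-p)\sum_{\substack{x\in S_i\\ x\text{ misclassified}}}\|x-c_i\|^2 .$$
By Lemma 3.1, the expected saving is at least $p(1-p)f/(16n)$. The expected number of far moves in the step is $pf$. Summing over all steps gives $\mathbb EF\le8n^2\Delta^2/(1-p)$, and Lemma 3.2 gives the bound on moves. Each step makes at least $p$ moves in conditional expectation, which gives the bound on steps. ∎

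**Remark 4.** Some dependence on $1-p$ is necessary. RandomPnts$(p)$ follows k-MeansMtd for $T$ steps with probability at least $1-(1-p)nT$. On the inputs of [2], it therefore takes $\Omega\big(\min\{2^{\Omega(\sqrt n)},\,1/(n(1-p))\}\big)$ expected steps. So for $p=p(n)\ge1/2$, the worst-case expectation is polynomial in $n$ and $\Delta$ exactly when $1-p\ge n^{-O(1)}$.

### 3.3 The AllButOne algorithm

**Definition 3.2** *Let $M$ be the set of misclassified points, and let $x\in M$ be farthest from its own center. A step of* AllButOne *selects $M\setminus\{x\}$ if this gives a lower cost than selecting $M$. Otherwise it selects $M$.*

This step saves at least as much as the step of k-MeansMtd from the same clustering. The two candidates differ by one point, so they can be compared in $O(d)$ additional time from the cluster sums and sizes.

**Theorem 3.3** *AllButOne makes at most $64n^2\Delta^2+1$ steps.*

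*Proof.* Suppose that $x\in S_i$ is far. The vectors $Y_i$ of the two candidates differ by $x-c_i$, so one of them has length at least $1/8$. By Lemma 3.1, the step saves at least $1/(64n)$. There are at most $32n^2\Delta^2$ such steps.

Otherwise every point of $M$ is near, and distinct moves involve disjoint pairs of clusters. Each move then lowers the cost independently of the others, so all of $M$ is selected. By Lemma 3.2, no near point remains. Hence two steps of this kind cannot be consecutive. ∎

## 4 Conclusions

For polynomial spread, the best rule for choosing which misclassified points to move takes $n^2\Delta^2$ steps in the worst case, up to a polylogarithmic factor. Moving one point, a random half, or all but at most one is optimal in this sense, although moving all of them can take superpolynomially many steps. Several problems remain.

1. Our construction loses a constant factor on each of its $O(\log\log n)$ levels. Is the true bound $\Theta(n^2\Delta^2)$?
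2. The construction uses high dimension. How fast is the best rule when $d$ is fixed?
3. For $p$ near $1$, can the factors $n^2\Delta^2$ and $1/(1-p)$ of Theorem 3.2 both be forced by one input?

### 4.1 Dependency on the initial clustering

Theorem 2.1 starts from an adversarial clustering and concerns only partial steps. It does not cover random seeding, or algorithms that may also merge clusters or relocate centers. The upper bounds hold from every start.

### 4.2 Similar results

Updating only some of the assignments is an old idea, as in the incremental EM algorithm of Neal and Hinton [10]. Stochastic and mini-batch k-means [13] also sample points, but they move the centers by a learning rate instead of keeping them at the centroids of a partition.

Hartigan's method [14] moves a single point whenever this lowers the cost, whether or not the point is misclassified. The comparison made by AllButOne is a test of this type. Hartigan's method has a recent batched form [12], and it can take exponentially many steps [8], even under every pivot rule [7]. Those lower bounds concern a different set of moves.

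Gadgets that restart smaller gadgets underlie the lower bounds of [2, 15]. Our linear model is a symmetric threshold network, and driving such a network by a clock of larger scale goes back at least to Orponen [11]. Using requests and acknowledgments to make an execution independent of its schedule is borrowed from speed-independent circuits [9]. What we add is a point set that realizes these ideas under every schedule and loses only a constant factor per level against the bound given by the cost.
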